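# A Unified and Instance-optimal Theory of Multi-task Learning for Multi-sector Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Wu and Yang (2025) estimate the factor models of several sectors jointly by projection-penalized principal component analysis (PCA). They obtain convergence rates at two extremes of the penalty and leave a unified theory open. We provide one. Our bound for the factor space holds for every regularization parameter and every degree of relatedness. It yields faster rates for the error covariance matrix, the precision matrix, the portfolio risk and the Sharpe ratio. We then identify the effective number of assets available to a sector under an arbitrary joint covariance of the factors. It gives a lower bound in every individual Gaussian model. The penalized estimator can miss this bound for all values of its penalty. A closed-form estimator attains it without knowing how the sectors are related, up to a term that cannot be removed in general.

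**Keywords:** Multi-task learning, Factor model, Projection subspace, Instance optimality, Minimum variance portfolio

## 1 Introduction

Sector funds differ widely in the number of assets they can draw on. A narrow industry may list a few dozen stocks and a broad one several hundred. Latent factors are recovered by averaging across assets, so a narrow sector measures its own risk factors poorly, even when other sectors are exposed to closely related risks. This raises a question: *how many assets from other sectors can a given sector effectively count as its own, and which procedure makes full use of them?*

Fan, Wu and Yang (2025), henceforth FWY, penalize the distances between the factor spaces of $M$ sectors with a parameter $\lambda$. Let sector $m$ have $p_m$ assets observed over $T$ periods, and put $p=\sum_mp_m$ and $\vartheta_m=\sqrt{\log p_m/T}$. Their rates are governed by

$$\omega_{T,m}=\vartheta_m+p_m^{-1/2}+\lambda T^{-1/4}p_m^{-1}(M+\varphi_m),\qquad \lambda=o(p_mT^{1/4}),\tag{1.1}$$

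where $\varphi_m$ measures heterogeneity. This bound increases with $\lambda$, so it shows no gain from multi-task learning. A separate result gives $\vartheta_m+p^{-1/2}$ when all factors coincide and $\lambda/(p_mT)\to\infty$. FWY pose the unification of the two results as an open problem.

We make three contributions. (1) We solve this problem under the assumptions of FWY. In their first regime, our rate reduces (1.1) to $\vartheta_m$. Under weak dependence across sectors, the same holds in their second regime, and heterogeneity affects covariance estimation only at second order. (2) We sharpen the passage from covariance estimation to portfolio risk and the Sharpe ratio. (3) We determine the optimal rate for the factor space under each joint covariance of the factors, and attain it adaptively. Sectors may have different numbers of factors, and none need be close to any other.

The closest work concerns transfer learning for subspaces. Projection penalties appear in Kumar et al. (2011) and Yamane et al. (2016). Ma et al. (2026) penalize a target subspace towards a source estimate that is computed first, possibly from several sources, and then held fixed. With i.i.d. noise, they derive the bias–variance trade-off and prove minimax optimality over a ball of subspace distances. Gu et al. (2026) treat two panels with conditionally independent entries and factor discrepancy $h$. They adaptively attain $p^{-1/2}+\min(h,p_m^{-1/2})$, up to logarithms and a loading error. See also Duan et al. (2024) and Liu and Weng (2026). We treat the fully coupled problem with dependent data. Moreover, our optimality holds model by model, and it gives gains where distance-based bounds give none.

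Our covariance estimators follow Fan et al. (2013). For one sector with i.i.d. observations, Liao (2016) reported that their term $p_m^{-1/2}$ can be improved to $p_m^{-1}$. Our second-order bounds extend this observation. Sums of estimated projection matrices are used to extract common subspaces by Feng et al. (2018), Fan et al. (2019) and Hu et al. (2025). We use a size-weighted sum to denoise each sector's own subspace.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\theta_k(A)$ for the $k$th largest eigenvalue, and $P^\perp=I-P$ for a projection $P$. Positive constants $c,C$ may change between lines. They never depend on $T$, the $p_m$ or $\lambda$. "With probability approaching one" is abbreviated w.p.a.1.

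## 2 Multi-sector Factor Model

### 2.1 Model and MVP Preliminaries

For $m=1,\dots,M$, excess returns follow

$$r_t^{(m)}=B_mF_t^{(m)}+e_t^{(m)},\qquad\text{or}\qquad R_m=B_mF_m^\top+E_m .$$

Here $R_m$ is $p_m\times T$, $F_m$ is $T\times K_m$, and $B_m$ has rows $b_i^\top$. The numbers $M$ and $K_m$ are fixed, while $T$ and all $p_m$ diverge. Let $P_m$ project onto the columns of $F_m$, and let $\varphi_m=\sum_j\|P_m-P_j\|$.

We omit the index of the target sector $m$ when no confusion arises. Its returns have mean $\mu_r=B\mu_f$ and covariance $\Sigma_r=B\Sigma_fB^\top+\Sigma_e$. Inverses of covariance matrices are denoted by $\Omega$. The minimum variance portfolio (MVP) has risk and Sharpe ratio

$$R_{\min}=(\mathbf 1^\top\Omega_r\mathbf 1)^{-1},\qquad SR=R_{\min}^{1/2}\,\mathbf 1^\top\Omega_r\mu_r .$$

The sparsity of $\Sigma_e=(\sigma_{ik})$ is measured by $\kappa_{q,m}=\max_i\sum_k|\sigma_{ik}|^q$, with $q\in[0,1)$ and $0^0=0$.

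### 2.2 Projection-penalized Estimator

Put $S_m=R_m^\top R_m/T$ and $\rho=2\lambda/T$. After the loadings are concentrated out, the criterion of FWY is

$$L(Q_1,\dots,Q_M)=\sum_m\operatorname{tr}(S_mQ_m^\perp)+\frac\rho2\sum_{j<k}\|Q_j-Q_k\|_F^2,$$

where $Q_m$ is a projection of rank $K_m$. Let $\tilde U_m$ hold the leading $K_m$ orthonormal eigenvectors of $S_m$, so that $\tilde P_m=\tilde U_m\tilde U_m^\top$ is the individual PCA estimator.

We call $(\hat P_1,\dots,\hat P_M)$ a *solution* if:

- each $\hat P_m$ minimizes $L$ with the others held fixed; and
- its value of $L$ is at most that of individual PCA and, when all $K_m$ agree, that of pooled PCA.

Every global minimizer is a solution. So is any fixed point that the descent algorithm of FWY reaches from the better of these starting values.

### 2.3 Projection-thresholded Estimator

Fix a constant $\zeta>0$. Let $\Pi$ project onto the eigenvectors of $\sum_jp_j\tilde P_j$ whose eigenvalues exceed $\zeta$. Define

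$$\check P_m=\text{the projection onto the columns of }\Pi\tilde U_m .$$

Since $p_m\|\Pi^\perp\tilde U_m\|^2\le\zeta$, all singular values of $\Pi\tilde U_m$ exceed $1/2$ once $p_m\ge2\zeta$. Thus $\check P_m$ has rank $K_m$.

### 2.4 Covariance Matrix Estimation

Let $Q$ be $\hat P_m$ or $\check P_m$. Take a $T\times K_m$ matrix $\hat F$ with $\hat F\hat F^\top=TQ$, and set $\hat B=R_m\hat F/T$. The residuals $\hat e_{it}$ are the entries of $R_mQ^\perp$. Put $\hat s_{ik}=T^{-1}\sum_t\hat e_{it}\hat e_{kt}$.

The estimator $\hat\Sigma_e$ has diagonal entries $\hat s_{ii}$. Off the diagonal, $|\hat\sigma_{ik}-\hat s_{ik}|\le\tau_{ik}$, and $\hat\sigma_{ik}=0$ whenever $|\hat s_{ik}|\le\tau_{ik}$. The thresholds at a deterministic *level* $\omega$ are

$$\tau_{ik}=C_\tau\,\omega\,\hat\psi_{ik}^{1/2}.$$

For $\hat P_m$, we take $\hat\psi_{ik}$ to be the sample variance of $\hat e_{it}\hat e_{kt}$, so $\omega=\vartheta_m$ gives the rule of FWY. For $\check P_m$, we take $\hat\psi_{ik}=\hat s_{ii}\hat s_{kk}$.

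With $\bar r$ the average return, let

$$\hat\mu_f=(\hat B^\top\hat B)^{-1}\hat B^\top\bar r,\qquad \hat\Sigma_f=I-\hat\mu_f\hat\mu_f^\top .$$

Substitution in Section 2.1 gives $\hat\Omega_r$, $\hat R_{\min}$ and $\widehat{SR}$. FWY take $\hat\mu_f$ to be the time average of $\hat F_t$. The two choices agree at $\lambda=0$, and we cover both.

## 3 Asymptotic Theory

The first four assumptions are imposed on each sector separately.

**Assumption 1.** The eigenvalues of $B_m^\top B_m/p_m$ lie in $[c,C]$.

**Assumption 2.** (a) $(F_t,e_t)$ is strictly stationary, $\mathbb Ee_t=0$ and $\mathbb Ee_tF_t^\top=0$. (b) $\Sigma_e\succeq cI$, $\max_i\sum_k|\sigma_{ik}|\le C$ and $\operatorname{var}(e_{it}e_{kt})\ge c$. (c) $\mathbb EF_tF_t^\top=I$ and $\Sigma_f\succeq cI$. (d) $\Pr(|e_{it}|>x)\le Ce^{-cx^{\gamma_1}}$ and $\Pr(|F_{kt}|>x)\le Ce^{-cx^{\gamma_2}}$ for some $\gamma_1,\gamma_2>0$.

**Assumption 3.** The strong mixing coefficients of $(F_t,e_t)$ satisfy $\alpha(n)\le e^{-cn^{\gamma_3}}$ for some $\gamma_3>0$. Also $\log p_m=o(T^{\gamma/6})$, where $\gamma^{-1}=3\gamma_1^{-1}+1.5\gamma_2^{-1}+\gamma_3^{-1}+1$.

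**Assumption 4.** $\|b_i\|\le C$, $\ \mathbb E(e_s^\top e_t-\mathbb Ee_s^\top e_t)^4\le Cp_m^2$ and $\mathbb E\|B_m^\top e_t\|^4\le Cp_m^2$.

These are the conditions of FWY, with the row-sum norm and the last fourth moment written as in Fan et al. (2013). The bound $\Sigma_f\succeq cI$ makes their spiked structure explicit, and it is automatic for centered factors. We do not need their condition $T=o(p_m^2)$. Some refinements use weak dependence across sectors.

**Assumption 5.** The process stacking all sectors is strictly stationary and satisfies the mixing bound, with $\gamma_1,\gamma_2,\gamma_3$ common to the sectors. All errors are uncorrelated with all contemporaneous factors. The covariance matrix of the stacked errors has bounded absolute row sums.

### 3.1 A Unified Rate

Let $h\in[0,M]$ be a deterministic sequence with $\max_m\varphi_m\le h$ w.p.a.1. The choice $h=M$ is always valid. A common bound loses nothing in order, because $\varphi_j\le M\varphi_m$. Define

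$$n_m=\min(p_m+\rho,\ p),\qquad s_m=\frac{\rho}{p_m+\rho},\qquad \beta_m=s_mh,\qquad \nu_m=\sqrt{s_m/n_m}+\beta_m .$$

Let $H=\hat F^\top F_m(F_m^\top F_m)^{-1}$. With $u_t$ the $t$th coordinate vector, the heterogeneity at date $t$ is $z_t=\sqrt T\sum_j\|(P_j-P_m)u_t\|$.

**Lemma 1.** *Under Assumptions 1–4, for every sequence $\lambda\ge0$ and every solution,*

(a) $\ \|\hat P_m-P_m\|=O_p(n_m^{-1/2}+\beta_m+T^{-1})$.

*If $\max_j\beta_j\to0$, then also*

(b) $\ \max_t\|\hat F_t-HF_t\|=O_p(T^{1/4}n_m^{-1/2}+T^{-1/2}+s_m\max_tz_t)$,

(c) $\ \max_i\|\hat b_i-Hb_i\|=O_p(\vartheta_m+n_m^{-1}+\nu_m)$, *and $\nu_m$ can be dropped under Assumption 5.*

In effect, the penalty lends each sector $\rho$ assets until the market is exhausted, at the cost of a bias $\beta_m$. The condition $\max_j\beta_j\to0$ asks only that the bound in (a) vanish in every sector.

**Theorem 1.** *Let Assumptions 1–4 hold and $\max_j\beta_j\to0$. Put*

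$$\omega_m^*=\begin{cases}\vartheta_m+n_m^{-1}+\nu_m&\text{in general},\\ \vartheta_m+n_m^{-1}+\beta_m^2&\text{under Assumption 5}.\end{cases}$$

*Use a level $\omega$ with $\omega_m^*=O(\omega)$ and $d:=\kappa_{q,m}\omega^{1-q}\to0$, and a sufficiently large constant $C_\tau$. Then the estimators built from $\hat P_m$ satisfy*

$$\|\hat\Sigma_e-\Sigma_e\|+\|\hat\Omega_e-\Omega_e\|+\|\hat\Omega_r-\Omega_r\|=O_p(d).\tag{3.1}$$

*If $\beta_m=O(\omega)$, the time average of $\hat F_t$ may be used for $\hat\mu_f$, here and in Theorem 2.*

Both regimes of FWY are special cases. In the first, $T=o(p_m^2)$ and $s_m=o(T^{-3/4})$, so $\omega_m^*\asymp\vartheta_m$ without Assumption 5. Their estimator, unchanged, therefore converges at the rate $\kappa_{q,m}\vartheta_m^{1-q}$. This is the thresholding rate for observed errors (Cai and Liu, 2011), and the other two terms of (1.1) disappear.

In the second regime, $h=0$, $n_m\asymp p$ and $T=o(p^2)$. The general bound recovers their rate $\vartheta_m+p^{-1/2}$, and Assumption 5 improves it to $\vartheta_m$. Theorem 1 also covers intermediate penalties and approximate homogeneity.

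**Theorem 2.** *Under the conditions of Theorem 1, suppose $R_{\min}\asymp p_m^{1-\eta}$ and $p_m^{1-\eta/2}\omega\to0$. Then*

$$|\hat R_{\min}/R_{\min}-1|=O_p(d+p_m^{1-\eta/2}\omega).\tag{3.2}$$

*If also $|\mathbf 1^\top\Omega_r\mu_r|\asymp p_m^{1-\phi}$, then*

$$|\widehat{SR}/SR-1|=O_p(p_m^{\phi-1}d+p_m^{1-\eta/2}\omega).\tag{3.3}$$

FWY multiply their covariance rate by $p_m^{2-\eta}$ for the risk and by $p_m^{2-\eta}+p_m^\phi$ for the Sharpe ratio. Our proof shows that $\eta\le2$ and $\phi\ge1$ in this model. Hence their Sharpe ratio bound based on (1.1) cannot tend to zero. In contrast, (3.3) is $O_p(d)$ when $\eta=2$ and $\phi=1$.

### 3.2 Optimality under Arbitrary Relatedness

Distances between factor spaces do not capture all useful relatedness. We define the *effective number of assets* $N_m$ by

$$\frac{K_m}{N_m}=\min_{G_1,\dots,G_M}\Big\{\mathbb E\Big\|F_t^{(m)}-\sum_jG_j^\top F_t^{(j)}\Big\|^2+\sum_j\frac{\|G_j\|_F^2}{p_j}\Big\},\tag{3.4}$$

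where $G_j$ is $K_j\times K_m$. Using $G_m$ alone gives $N_m\ge1+p_m$. The Cauchy–Schwarz inequality, applied to each column, gives $N_m\le1+p$, with equality under complete homogeneity.

In a *Gaussian design*, the stacked factors are i.i.d. $N(0,\Gamma)$ over time and the errors are i.i.d. $N(0,\Sigma_e^{(m)})$. The factor process and the $M$ error processes are independent, and Assumptions 1–4 hold. The off-diagonal blocks of $\Gamma$ are arbitrary, and $\Gamma$ may be singular.

**Theorem 3.** *Let $Q$ be any estimator taking values in the projections of rank $K_m$.*

(a) *In every sequence of Gaussian designs, $\|Q-P_m\|\ge cN_m^{-1/2}$ w.p.a.1. This holds even if $Q$ uses the true $\Gamma$, loadings and error covariances.*

(b) *For $M=2$ and $m=1$, there are two Gaussian designs with $N_1\ge p_2$ such that, if the same $Q$ is used in both, then in one of them*

$$\Pr\{\|Q-P_1\|\ge(p_1T)^{-1/2}/4\}\ge1/4-o(1).$$

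**Remark 1.** For $0<h\le1$, the choice $\rho=h^{-2}$ gives $\beta_m\le n_m^{-1/2}$. If $p=O(T^2)$, Lemma 1(a) then gives the rate $n_m^{-1/2}\asymp p^{-1/2}+\min(h,p_m^{-1/2})$. This is minimax over designs with heterogeneity at most $h$, in all sectors at once. Indeed, take $F_t^{(j)}=\sqrt{1-\epsilon^2}g_{0t}+\epsilon g_{jt}$, with independent standard normal vectors and $\epsilon=h/(4M)$. Then $\max_j\varphi_j\le h$ w.p.a.1. Keeping only the $g_{mt}$ component in (3.4) gives $N_m\le p_m+\epsilon^{-2}$, so $N_m\le Cn_m$ and Theorem 3(a) applies.

In individual models, however, tuning $\lambda$ is not enough.

**Proposition 1.** *Consider the Gaussian design with $M=3$, $K_j=1$, $B_j=\mathbf 1$, $\Sigma_e^{(j)}=I$, $F_t^{(1)}=F_t^{(2)}$ and $\operatorname{corr}(F_t^{(1)},F_t^{(3)})=1/2$. Let $p_1=o(p_2)$, $p_2=o(p_3)$ and $p_3=o(T)$. Then $N_1\ge p_2$. Yet w.p.a.1, every global minimizer of $L$, for every $\lambda\ge0$, has $\|\hat P_1-P_1\|>p_1^{-1/2}/20$.*

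The thresholded estimator closes this gap.

**Assumption 6.** The matrices $E_1,\dots,E_M$ and $(F_1,\dots,F_M)$ are mutually independent. The stacked factor process is strictly stationary and satisfies the mixing bound. For every $v$, $\mathbb E(v^\top x_t)^4\le C\{\mathbb E(v^\top x_t)^2\}^2$, where $x_t$ is the stacked factor vector or any $e_t^{(m)}$. Finally, $p=o(T^2)$.

Serial dependence and within-sector error correlation remain allowed. Every Gaussian design with $p=o(T^2)$ qualifies.

**Theorem 4.** *Let Assumptions 1–4 and 6 hold, and let $\zeta$ be a sufficiently large constant, which does not depend on how the sectors are related. Then, for every $m$,*

$$\|\check P_m-P_m\|=O_p\big(N_m^{-1/2}+(p_mT)^{-1/2}\big).$$

*Suppose also that $\vartheta_m+N_m^{-1}=O(\omega)$, $d\to0$ and $C_\tau$ is sufficiently large. Then the estimators built from $\check P_m$ satisfy (3.1). Under the portfolio conditions of Theorem 2, they satisfy (3.2) and (3.3).*

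By Theorem 3, the first term is necessary in every Gaussian design, and the second cannot be removed in general. When $p=O(p_mT)$, the second term is dominated, so $\check P_m$ is rate-optimal for every $\Gamma$.

For example, let $F_t^{(1)}=(F_t^{(2)}+F_t^{(3)})/\sqrt2$, where $F_t^{(2)}$ and $F_t^{(3)}$ are independent standard normal. Take $p_1\asymp T^{1/4}$ and $p_2=p_3\asymp T^{2/3}$. No two factor spaces are close, but $N_1\asymp T^{2/3}$. The factor space error falls from $T^{-1/8}$ to $T^{-1/3}$. The covariance level falls from the best single-sector bound above, $T^{-1/4}$, to $\vartheta_1$.

## 4 Conclusion

We have given a unified rate for projection-penalized PCA, sharper portfolio guarantees, and an estimator that adapts optimally to the joint covariance of the factors. The results are theoretical, keep $M$ fixed, and do not cover tuning by cross-validation. Our lower bounds concern the factor space. We do not claim that the term $N_m^{-1}$ is necessary for covariance estimation. When it exceeds $\vartheta_m$, choosing the threshold level requires an upper bound on it, and $p_m^{-1}$ is always one.

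## Supplementary Material

We write $X\lesssim Y$ if $X\le CY$ w.p.a.1 for some constant $C$. Any $O_p(T^{-1/2})$ term is $\lesssim\vartheta_m$, since $p_m\to\infty$. For projections of equal rank, $\|Q-P\|=\|QP^\perp\|$.

### S.1 Preliminary Bounds

Davydov's (1968) inequality states that

$$|\operatorname{cov}(X,X')|\le C\alpha(n)^{1-2/r}\|X\|_{L_r}\|X'\|_{L_r},\qquad 2<r\le\infty,$$

for variables $n$ periods apart. Hence time averages of variables with bounded fourth moments have variance $O(1/T)$. With only bounded second moments, they differ from their means by $o_p(1)$. Indeed, truncation at $T^{1/4}$ leaves variance $O(T^{-1/2})$ and discards $L_1$ mass $O(T^{-1/4})$.

We also use the following consequence of Theorem 1 of Merlevède et al. (2011). Let $X_t$ be centered and stationary, with $\alpha(n)\le e^{-cn^a}$, $\Pr(|X_t|>x)\le Ce^{-cx^b}$ and $g^{-1}=a^{-1}+b^{-1}>1$. Then, for $x\ge2$ and $T\ge4$,

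$$\Pr\Big(\Big|\sum_{t\le T}X_t\Big|\ge x\Big)\le Te^{-cx^g}+2e^{-cx^2/T}.$$

Let $X_t$ be a centered product of at most four returns, factors or errors of sector $m$, or of any sectors under Assumption 5. After decreasing $b$, we may take $g=\gamma/3$. For large $T$, the time average $\bar X$ then satisfies

$$\Pr(|\bar X|>C\vartheta_m)\le p_m^{-3},\qquad \mathbb E\bar X^4\le CT^{-2},\tag{S.1}$$

where the second bound follows by integrating the tail.

Put $\epsilon_j=\|R_j^\top E_j\|/(Tp_j)$ and $a_i=T^{-1/2}(e_{i1}^{(m)},\dots,e_{iT}^{(m)})^\top$.

**Lemma S.1.** *Under Assumptions 1–4:*

(i) $\|E_j\|^2=O_p(p_j+T\sqrt{p_j})$, $\ \|E_jP_j\|=O_p(\sqrt{p_j})$, $\ \|B_j^\top E_j\|\lesssim\sqrt{Tp_j}$, *and* $p_j\lesssim\theta_{K_j}(S_j)\le\|S_j\|\lesssim p_j$.

(ii) $\|S_jP_j^\perp\|\le p_j\epsilon_j$, $\ \epsilon_j=O_p(p_j^{-1/2}+T^{-1})$, *and* $\epsilon_j\lesssim p_j^{-1/2}+\vartheta_m$.

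(iii) $\max_i\|a_i\|\lesssim1$ *and* $\max_i\|P_ma_i\|\lesssim\vartheta_m$. *Moreover, $\max_i\|S_ja_i\|\lesssim1+p_j\vartheta_m$ for $j=m$, and for all $j$ under Assumption 5.*

*Proof.* (i) By Davydov's inequality, the absolute row sums of $\mathbb E(E_j^\top E_j)$ are at most $Cp_j$. By Assumption 4, $\|E_j^\top E_j-\mathbb E(E_j^\top E_j)\|_F=O_p(T\sqrt{p_j})$. This proves the first claim.

Variance bounds give $F_j^\top F_j/T=I+O_p(T^{-1/2})$ and $\|E_jF_j\|_F=O_p(\sqrt{Tp_j})$, which prove the second. The third is the law of large numbers for $\|B_j^\top e_t^{(j)}\|^2/p_j$. The last follows from Weyl's inequality, since $\|E_j\|=o_p(\sqrt{Tp_j})$.

(ii) We have $S_jP_j^\perp=R_j^\top E_jP_j^\perp/T$ and $\epsilon_j\lesssim p_j^{-1/2}+\|E_j\|^2/(Tp_j)$. The first rate follows from (i). The second follows from

$$\|E_j\|^2/T\le C+\|E_jE_j^\top/T-\Sigma_e^{(j)}\|_F=C+O_p(p_jT^{-1/2}).$$

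(iii) The first two claims follow from (S.1) and a union bound. Write $S_ja_i=T^{-1/2}R_j^\top(v_i+w_i)$, where $v_i=\mathbb E(r_t^{(j)}e_{it}^{(m)})$ and the entries $w_{ik}$ of $w_i$ are centered averages.

The entries of $v_i$ have bounded absolute sum. By (S.1), the largest row norm of $R_j$ is $\lesssim\sqrt T$. Hence $\max_i\|R_j^\top v_i\|\lesssim\sqrt T$. Next, (S.1) and Cauchy–Schwarz give

$$\mathbb E\sum_{i,k}w_{ik}^2\,1\{|w_{ik}|>C\vartheta_m\}\le Cp_mp_jT^{-1}p_m^{-3/2}=o(p_j/T).$$

Thus $\max_i\|w_i\|\lesssim\sqrt{p_j}\,\vartheta_m$. Conclude with $\|R_j\|\lesssim\sqrt{Tp_j}$. ∎

### S.2 A Directional Bound for the Coupled Problem

The key step is deterministic. It controls a solution in all directions at once, uniformly in $\lambda$.

**Lemma S.2.** *Suppose $\theta_{K_j}(S_j)\ge c_1p_j$ for all $j$. There are $\delta,C>0$, depending only on $c_1$, $M$ and the $K_j$, with the following property. Assume either*

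(I) $\rho\le\delta\min_jp_j$, *or*

(II) *all $K_j$ equal $K$, and some projection $P$ of rank $K$ has $\|S_jP^\perp\|\le\delta p_j$ for all $j$.*

*Then every solution satisfies, for all $a\in\mathbb R^T$,*

$$\|\hat P_ma\|\le\frac C{n_m}\Big(\|S_ma\|+\sum_{j\ne m}s_j\|S_ja\|\Big).\tag{S.2}$$

*Proof.* Blockwise optimality makes $\hat P_j$ a leading eigenprojection of $S_j+\rho\sum_{k\ne j}\hat P_k$. Adding $\rho\hat P_j$ raises the leading $K_j$ eigenvalues by $\rho$. So $\hat P_j$ is a leading eigenprojection of $A_j=S_j+\rho\sum_k\hat P_k$, and

$$\ell_j:=\theta_{K_j}(A_j)\ge c_1p_j+\rho .$$

Since $A_j$ commutes with $\hat P_j$,

$$\ell_j\|\hat P_ja\|\le\|\hat P_jA_ja\|\le\|S_ja\|+\rho y,\qquad y=\sum_k\|\hat P_ka\|.\tag{S.3}$$

Let $\xi=\min(1,p/\rho)$, with $\xi=1$ if $\rho=0$. We claim that

$$\sum_j\rho/\ell_j\le1-c\xi.\tag{S.4}$$

Given the claim, divide (S.3) by $\ell_j$ and sum over $j$. This gives $\rho y\le C\xi^{-1}\sum_js_j\|S_ja\|$. Substituting in (S.3) with $j=m$, and using $(p_m+\rho)\xi\ge n_m$, proves (S.2).

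In case (I), the sum in (S.4) is at most $M\delta/c_1\le1/2$ for small $\delta$. It remains to treat case (II) with $\rho>0$.

First compare with individual PCA, which minimizes the unpenalized part of $L$. Since $\|\tilde P_j-P\|\le\|S_jP^\perp\|/\theta_K(S_j)\le\delta/c_1$,

$$\sum_{j<k}\|\hat P_j-\hat P_k\|_F^2\le\sum_{j<k}\|\tilde P_j-\tilde P_k\|_F^2\le C\delta^2 .$$

Next compare with pooled PCA, whose criterion is at most $L(P,\dots,P)$. We have $\|S_j-PS_jP\|\le2\delta p_j$, so $PS_jP\succeq(c_1p_j/2)P$ for small $\delta$. Therefore

$$\operatorname{tr}\{S_j(P-\hat P_j)\}\ge\tfrac14c_1p_j\|\hat P_j-P\|_F^2-4K\delta p_j ,$$

and the comparison gives

$$\frac{c_1}4\sum_jp_j\|\hat P_j-P\|_F^2+\frac\rho2\sum_{j<k}\|\hat P_j-\hat P_k\|_F^2\le4K\delta p .$$

Together, the two comparisons give $\|\hat P_j-\hat P_k\|^2\le C\delta\xi$ for all $j,k$. For a largest sector $l$, the second also gives $\|\hat P_l-P\|^2\le C\delta$.

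Now $\ell_j$ is the minimum of $u^\top A_ju$ over unit vectors $u$ in the range of $\hat P_j$. For such $u$, $u^\top\hat P_ku\ge1-C\delta\xi$. When $j=l$ and $\delta$ is small, also $u^\top S_lu\ge c_1p_l/4\ge c_2M\rho\xi$, where $c_2=c_1/(4M^2)$. Thus

$$\ell_j\ge M\rho(1-C\delta\xi),\qquad \ell_l\ge M\rho(1-C\delta\xi)(1+c_2\xi).$$

It follows that

$$\sum_j\frac\rho{\ell_j}\le\frac1{1-C\delta\xi}\Big(1-\frac{c_2\xi}{M(1+c_2)}\Big).$$

For small enough $\delta$, this proves (S.4). ∎

### S.3 Proof of Lemma 1

Put $\pi_m=p_m/n_m$ and $\pi_j=s_jp_j/n_m$ for $j\ne m$. Then (S.2) reads $\|\hat P_ma\|\le C\sum_j\pi_j\|S_ja\|/p_j$. Because $s_jp_j\le\rho p/(p+\rho)$,

$$\pi_j\le\min(1,p_j/n_m)\ \text{ for all }j,\qquad \pi_j\le s_m\ \text{ for }j\ne m .$$

Hence $\pi_jp_j^{-1/2}\le n_m^{-1/2}$ for all $j$, and $\pi_jp_j^{-1/2}\le\sqrt{s_m/n_m}$ for $j\ne m$. Lemma S.1 gives

$$\|S_jP_m^\perp\|/p_j\lesssim\epsilon_j+h\,1\{j\ne m\}.\tag{S.5}$$

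Fix a sufficiently small constant $h_0<1$. If $h\le h_0$, the ranks agree and case (II) holds w.p.a.1 with $P=P_m$. If $h>h_0$ and $\max_j\beta_j\to0$, case (I) holds for large $T$. Thus (S.2) is available in parts (b) and (c).

**(a)** If $h\le h_0$, apply (S.2) to unit vectors in the range of $P_m^\perp$. If $h>h_0$, apply (S.3) to these vectors, with $y\le M$ and $s_m\le\beta_m/h_0$. In both cases,

$$\|\hat P_m-P_m\|\lesssim\sum_j\pi_j\epsilon_j+\beta_m .$$

The two bounds on $\epsilon_j$ give part (a) and also

$$\|\hat P_m-P_m\|^2\lesssim n_m^{-1}+\beta_m^2+\vartheta_m^2.\tag{S.6}$$

**(b)** We have $\|\hat F_t-HF_t\|=\sqrt T\|\hat P_mP_m^\perp u_t\|$ and

$$S_jP_m^\perp u_t=T^{-1}\big(F_jB_j^\top e_t^{(j)}+E_j^\top e_t^{(j)}-R_j^\top E_jP_ju_t\big)+S_j(P_j-P_m)u_t .$$

Define

$$\chi_t=\sum_j\Big\{\frac{\|B_j^\top e_t^{(j)}\|}{\sqrt{p_j}}+\frac{\|E_j^\top e_t^{(j)}-\mathbb E(E_j^\top e_t^{(j)})\|}{\sqrt{Tp_j}}+\|F_t^{(j)}\|\Big\}.$$

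Assumptions 2 and 4 and Jensen's inequality give $\mathbb E\chi_t^4\le C$. Also $\|\mathbb E(E_j^\top e_t^{(j)})\|\le Cp_j$ and $\sqrt T\|P_ju_t\|\lesssim\|F_t^{(j)}\|$. By (S.2), uniformly in $t$,

$$\|\hat F_t-HF_t\|\lesssim T^{-1/2}+O_p(n_m^{-1/2}+T^{-1})\chi_t+s_mz_t .$$

Since $\max_t\chi_t=O_p(T^{1/4})$, part (b) follows.

For later use, $T^{-1}\sum_tz_t^2\lesssim h^2$. Also $T^{-1}\sum_tz_t^6=O_p(1)$, because $z_t\lesssim\sum_j\|F_t^{(j)}\|$. By Cauchy–Schwarz, $s_m^4T^{-1}\sum_tz_t^4=O_p(\beta_m)$. Therefore

$$T^{-1}\sum_t\|\hat F_t-HF_t\|^4=o_p(1).\tag{S.7}$$

**(c)** For $j\ne m$, (S.5) and Lemma S.1 give $\max_i\|S_ja_i\|/p_j\lesssim p_j^{-1/2}+h+\vartheta_m$. For $j=m$, and for all $j$ under Assumption 5, use Lemma S.1(iii) instead. Then (S.2) yields

$$\max_i\|\hat P_ma_i\|\lesssim\vartheta_m+n_m^{-1}+\nu_m,\tag{S.8}$$

without $\nu_m$ under Assumption 5. Part (c) follows from the identity

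$$\hat b_i=H(F_m^\top F_m/T)b_i+T^{-1/2}\hat F^\top a_i .\tag{S.9}$$

∎

### S.4 Proofs of Theorems 1 and 2

**Lemma S.3.** *Let Assumptions 1–4 hold, $\vartheta_m=O(\omega)$ and $d\to0$. Suppose a random projection $Q$ of rank $K_m$ satisfies*

$$\|Q-P_m\|^2+\max_i\|Qa_i\|\lesssim\omega.\tag{S.10}$$

*Then $\max_{i,k}|\hat s_{ik}-\sigma_{ik}|\lesssim\omega$ and $H^\top H=I+O_p(\omega)$. Suppose further that all $\hat\psi_{ik}$ lie in $[c,C]$ w.p.a.1 and that $C_\tau$ is large. Then (3.1) holds, as do (3.2) and (3.3) under the portfolio conditions of Theorem 2.*

*Proof.* **Error covariance.** With $f_i=F_mb_i/\sqrt T$,

$$\hat s_{ik}-a_i^\top a_k=f_i^\top Q^\perp f_k+f_i^\top Q^\perp a_k+a_i^\top Q^\perp f_k-a_i^\top Qa_k .$$

Here $\|Q^\perp f_i\|\le\|Q-P_m\|\|f_i\|$ and $|f_i^\top Q^\perp a_k|\le\|f_i\|(\|P_ma_k\|+\|Qa_k\|)$. Each term is uniformly $\lesssim\omega$, so (S.1) gives the first claim.

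The next step is the thresholding argument of Rothman et al. (2009). For large $C_\tau$, w.p.a.1, $|\hat s_{ik}-\sigma_{ik}|\le\tau_{ik}/2$ for all $i,k$. An off-diagonal entry with $|\sigma_{ik}|\le\tau_{ik}/2$ is then estimated by zero. Every other entry has error at most $3\tau_{ik}/2$. In both cases, $|\hat\sigma_{ik}-\sigma_{ik}|\le C|\sigma_{ik}|^q\omega^{1-q}$. Summing along rows gives $\|\hat\Sigma_e-\Sigma_e\|\lesssim d$. The bound for $\hat\Omega_e$ follows from $\Sigma_e\succeq cI$. Note that $\omega=O(d)$.

**Factor moments.** The identity

$$H^\top H=T(F_m^\top F_m)^{-1}F_m^\top(I-Q^\perp)F_m(F_m^\top F_m)^{-1}$$

gives $H^\top H=I+O_p(\omega)$. Rotating $\hat F$ by the orthogonal polar factor of $H$ leaves the final estimators unchanged, so we may assume $H=I+O_p(\omega)$. Then (S.9) gives $\|\hat B-B\|=O_p(\sqrt{p_m}\,\omega)$. Since $\|\bar r-B\mu_f\|=O_p(\sqrt{p_m/T})$,

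$$\|\hat\mu_f-\mu_f\|+\|\hat\Sigma_f-\Sigma_f\|=O_p(\omega).\tag{S.11}$$

**Precision matrix and portfolio.** The Woodbury identity gives

$$v^\top\Omega_rv=\min_x\{(v-Bx)^\top\Omega_e(v-Bx)+x^\top\Sigma_f^{-1}x\}.$$

The minimizer is $x=Gv$, where

$$G=(\Sigma_f^{-1}+B^\top\Omega_eB)^{-1}B^\top\Omega_e=\Sigma_fB^\top\Omega_r .$$

The same formulas hold for the estimators. Since $B^\top\Omega_eB\succeq cp_mI$, we have $\|G\|\le Cp_m^{-1/2}$ and $\|\hat G-G\|=O_p(dp_m^{-1/2})$.

Insert each minimizer in the other problem and apply the triangle inequality. Uniformly in $v$,

$$\big|(v^\top\hat\Omega_rv)^{1/2}-(v^\top\Omega_rv)^{1/2}\big|\le O_p(d)(v^\top\Omega_rv)^{1/2}+O_p(\omega)\|v\|.$$

As $\|\Omega_r\|\le C$, taking unit vectors completes (3.1). The bound on $\|\Omega_r\|$ also shows $\eta\le2$. Taking $v=\mathbf 1$ gives (3.2).

Finally, $\mathbf 1^\top\Omega_r\mu_r=\mu_f^\top\Sigma_f^{-1}G\mathbf 1$. This quantity is bounded, so $\phi\ge1$, and it is estimated with error $O_p(d)$. Together with (3.2), this gives (3.3). ∎

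For $Q=\hat P_m$, condition (S.10) follows from (S.6) and (S.8). To check the thresholds, write

$$\hat e_{it}-e_{it}=(b_i-H^\top\hat b_i)^\top F_t-\hat b_i^\top(\hat F_t-HF_t).$$

By (S.7), Lemma 1(c) and $H^\top H=I+o_p(1)$, we have $\max_iT^{-1}\sum_t(\hat e_{it}-e_{it})^4=o_p(1)$. By (S.1), $\max_iT^{-1}\sum_te_{it}^4\lesssim1$. Cauchy–Schwarz then shows that the sample standard deviations of $\hat e_{it}\hat e_{kt}$ and $e_{it}e_{kt}$ differ by $o_p(1)$, uniformly in $i,k$. By (S.1) and Assumption 2, all $\hat\psi_{ik}$ lie in $[c,C]$ w.p.a.1. Lemma S.3 now gives (3.1)–(3.3).

It remains to check (S.11) for the time average. With $u=\mathbf 1_T/\sqrt T$, the averages of $\hat F_t$ and $HF_t$ differ in norm by $\|\hat P_mP_m^\perp u\|$. We have

$$\|S_jP_j^\perp u\|\le T^{-1}\|R_j\|(\|E_ju\|+\|E_jP_j\|)=O_p(p_jT^{-1/2}).$$

By (S.2), the difference is $O_p(T^{-1/2}+\beta_m)$. This suffices when $\beta_m=O(\omega)$. ∎

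### S.5 Proof of Theorem 3

**(a)** A linear predictor $\sum_jW_j^\top r_t^{(j)}$ of $F_t^{(m)}$ has mean squared error

$$\mathbb E\Big\|F_t^{(m)}-\sum_jG_j^\top F_t^{(j)}\Big\|^2+\sum_j\operatorname{tr}(W_j^\top\Sigma_e^{(j)}W_j),\qquad G_j=B_j^\top W_j .$$

Each trace is at least $c\|G_j\|_F^2/p_j$, so this error is at least $cK_m/N_m$.

By joint normality and independence over time, some column $f$ of $F_m$ therefore has conditional law $N(\bar f,\sigma^2I_T)$ given the returns, with $\sigma^2\ge c/N_m$. Given the returns, $\|Q^\perp f\|^2/\sigma^2$ is noncentral chi-square with $T-K_m$ degrees of freedom. It stochastically dominates the central law, so it exceeds $T/2$ w.p.a.1. Also $\|f\|^2\le2T$ w.p.a.1. On these events,

$$\|Q-P_m\|\ge\|Q^\perp f\|/\|f\|\ge\sigma/2 .$$

**(b)** Take $K_1=1$, $K_2=2$, $B_1=\mathbf 1$, any admissible $B_2$, and identity error covariances. Let $F_t^{(1)}=(\cos\theta,\sin\theta)F_t^{(2)}$, with $\theta=0$ or $\theta=\theta_*:=(p_1T)^{-1/2}$. In both designs, (3.4) gives $N_1\ge p_2$.

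The Kullback–Leibler divergence between the two laws of $(F_2,R_1,R_2)$ is $Tp_1(1-\cos\theta_*)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Since $F_2^\top F_2/T\to I$ in probability, the two candidate values of $P_1$ are at least $\theta_*/2$ apart w.p.a.1. On this event, $Q$ is at distance at least $\theta_*/4$ from one of them. The two error probabilities thus sum to at least $1/2-o(1)$. ∎

### S.6 Proof of Proposition 1

Taking $G_2=1$ and $G_1=G_3=0$ in (3.4) gives $N_1\ge p_2$. Let $u=F_1/\|F_1\|$ and $u'=F_3/\|F_3\|$. Let $z$ be the unit vector along $P_1^\perp u'$. In probability, $u^\top u'\to1/2$ and $\|S_j/p_j-P_j\|\to0$. Put

$$g=\frac{P_1^\perp S_1u}{\sqrt{p_1}}=\frac{\|F_1\|}{T}P_1^\perp\frac{E_1^\top\mathbf 1}{\sqrt{p_1}}+\frac{P_1^\perp E_1^\top E_1u}{T\sqrt{p_1}} .$$

The last term is $o_p(1)$ by Lemma S.1(i). The vector $E_1^\top\mathbf 1/\sqrt{p_1}$ is standard normal and independent of the factors. Hence $\|g\|\to1$ and $z^\top g\to0$ in probability.

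Work on events of probability approaching one on which these limits hold. These events do not involve $\lambda$. Suppose some global minimizer has $\|\hat P_1-P_1\|\le p_1^{-1/2}/20$.

Apply to all three projections one rotation that takes $\hat P_3$ to $P_3$. This leaves the penalty unchanged. Global optimality gives $\operatorname{tr}\{S_3(P_3-\hat P_3)\}\le\|S_1\|+\|S_2\|=o(p_3)$, so $\hat P_3=P_3+o(1)$.

Consequently, $\hat P_2$ is the leading eigenprojection of $P_1+s_2P_3+o(1)$. The eigengap of $P_1+s_2P_3$ is at least $\sqrt3/2-o(1)$, and its leading eigenvector is a nonnegative combination of $u$ and $u'$. Thus $z^\top\hat P_2u\ge-o(1)$. The vector $y=\hat P_1^\perp(\hat P_2+\hat P_3)\hat P_1u$ therefore satisfies

$$\|y\|\le2,\qquad z^\top y\ge\sqrt3/4-o(1).$$

The eigen-equation of sector 1 gives $\hat P_1^\perp S_1\hat P_1u+\rho y=0$. Hence

$$\|g+\rho y/\sqrt{p_1}\|\le2\|S_1\|\,\|\hat P_1-P_1\|/\sqrt{p_1}\le0.1+o(1).$$

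Comparing norms gives $\rho/\sqrt{p_1}\ge0.45-o(1)$. The component along $z$ then gives $0.45\sqrt3/4\le0.1+o(1)$, a contradiction. ∎

### S.7 Proof of Theorem 4

**Step 1: the noise level.** The eigen-equation for $\tilde U_j$ gives

$$T\theta_{K_j}(S_j)\|P_j^\perp\tilde U_j\|\le\|E_j^\top B_j\|\|F_j\|+\|E_j\|\|E_jP_j\|+\|E_j\|^2\|P_j^\perp\tilde U_j\| .$$

Divide by $Tp_j$ and use Lemma S.1(i). The last term is absorbed on the left. The middle term is $O_p(T^{-1}+T^{-1/2}p_j^{-1/4})$, which is $o_p(p_j^{-1/2})$ because $p=o(T^2)$. So there is a constant $C_0$, determined by Assumptions 1–4, such that w.p.a.1

$$\|\tilde P_j-P_j\|\le C_0p_j^{-1/2}\quad\text{for all }j.\tag{S.12}$$

Take $\zeta\ge2C_0^2$. Put $Y_j=\sqrt{p_j}\,\tilde U_j$ and $Y=(Y_1,\dots,Y_M)$, so that $YY^\top=\sum_jp_j\tilde P_j$. Let $J$ be the block selector with $YJ=Y_m$.

**Step 2: approximating the signal.** Let $G_j$ attain the minimum in (3.4), and put $D=F_m-\sum_jF_jG_j$. The moment condition in Assumption 6 permits the law of large numbers for the normalized squares of each nonzero column of $D$. Hence $\|D\|_F^2\lesssim T/N_m$.

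Write $P_m\tilde U_m=F_m\Theta$, where $\|\Theta\|\lesssim T^{-1/2}$. Then $P_mY_m=YX+\Delta_0$, where the blocks of $X$ and the remainder are

$$X_j=\sqrt{p_m/p_j}\,\tilde U_j^\top F_jG_j\Theta,\qquad \Delta_0=\sqrt{p_m}\Big(D+\sum_j\tilde P_j^\perp F_jG_j\Big)\Theta .$$

By (3.4) and (S.12), $\|X\|+\|\Delta_0\|\lesssim\sqrt{p_m/N_m}$.

**Step 3: separating the noise.** Let $\mathcal W$ be spanned by the columns of all $F_j$ and of the $\tilde U_j$ with $j\ne m$. Write its projection as $P_m+OO^\top$, where $O$ has orthonormal columns orthogonal to $F_m$. The matrix $O$ has boundedly many columns and can be chosen independent of $E_m$.

Davydov's inequality and Assumption 6 give $\mathbb E(v^\top E_mw)^2\le C$ for deterministic unit vectors $v,w$. Let $V$ and $\tilde V$ hold the leading $K_m$ eigenvectors of $B_mB_m^\top+\Sigma_e$ and $R_mR_m^\top/T$, respectively. Conditioning on $O$ gives

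$$\|V^\top E_mO\|=O_p(1),\qquad \|E_mO\|=O_p(\sqrt{p_m}).$$

The two matrices defining $V$ and $\tilde V$ differ by $O_p(p_mT^{-1/2})$ in Frobenius norm, and the first has an eigengap of order $p_m$. The Davis–Kahan theorem gives $\|\tilde V\tilde V^\top-VV^\top\|=O_p(T^{-1/2})$. By the singular value decomposition of $R_m$ and $R_mO=E_mO$,

$$\|O^\top Y_m\|\lesssim T^{-1/2}\|\tilde V^\top E_mO\|=O_p(T^{-1/2}+\sqrt{p_m}/T).$$

Since $N_m\le1+p=o(T^2)$, we obtain

$$\varepsilon:=\|X\|+\|\Delta_0\|+\|O^\top Y_m\|\lesssim\sqrt{p_m/N_m}+O_p(T^{-1/2}).\tag{S.13}$$

Set $\Delta=\Delta_0+OO^\top Y_m$ and $\Xi=(I-P_m-OO^\top)Y_m$. The columns of $\Xi$ are orthogonal to $Y_j$ for $j\ne m$. Therefore, w.p.a.1,

$$Y(J-X)=\Delta+\Xi,\qquad Y^\top\Xi=J\,\Xi^\top\Xi,\qquad \|\Xi\|^2\le\zeta/2.\tag{S.14}$$

**Step 4: thresholding removes the noise.** Let $\Pi'$ project onto the right singular vectors of $Y$ with singular values above $\sqrt\zeta$. Then $\Pi Y=Y\Pi'$. Put $x=\|\Pi'J\|\le1$. By (S.14),

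$$\sqrt\zeta\,\|\Pi\Xi\|\le\|\Pi'Y^\top\Xi\|\le\zeta x/2,\qquad \sqrt\zeta\,\|\Pi'(J-X)\|\le\|\Delta\|+\|\Pi\Xi\| .$$

Hence $x\le\|X\|+\|\Delta\|/\sqrt\zeta+x/2$. It follows that $x\lesssim\varepsilon$ and $\|\Pi\Xi\|\lesssim\varepsilon$. Moreover,

$$\Pi Y_m-P_mY_m=\Pi\Delta+\Pi\Xi-\Delta_0-\Pi^\perp YX,\qquad \|\Pi^\perp Y\|\le\sqrt\zeta .$$

Thus

$$\|\check P_m-P_m\|\le2\|P_m^\perp\Pi\tilde U_m\|\lesssim\varepsilon/\sqrt{p_m}.$$

With (S.13), this proves the first assertion. It also gives

$$\|\check P_m-P_m\|^2+x^2/p_m\lesssim N_m^{-1}+\vartheta_m .$$

**Step 5: covariance estimation.** From $\Pi Y_m=Y\Pi'J$ we get $\Pi\tilde U_m=\tilde U_mA+Z$. Here $A=J^\top\Pi'J$ has norm $x^2$, and the columns of $Z$ lie in $\mathcal W$. We have $\|Z\|\le2$ and

$$\|O^\top Z\|\le\|\Pi^\perp\tilde U_m\|+2\|P_m^\perp\tilde U_m\|\lesssim p_m^{-1/2}.$$

Uniformly in $i$, it follows that

$$\|Z^\top a_i\|\le2\|P_ma_i\|+\|O^\top Z\|\,\|E_mO\|/\sqrt T\lesssim\vartheta_m .$$

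By Lemma S.1, $\|\tilde U_m^\top a_i\|\le\|S_ma_i\|/\theta_{K_m}(S_m)\lesssim p_m^{-1}+\vartheta_m$, also uniformly. Consequently,

$$\max_i\|\check P_ma_i\|\le2\max_i\|(\Pi\tilde U_m)^\top a_i\|\lesssim x^2/p_m+\vartheta_m\lesssim N_m^{-1}+\vartheta_m .$$

This verifies (S.10). The first part of Lemma S.3 puts all $\hat s_{ii}\hat s_{kk}$ in $[c,C]$ w.p.a.1, and its second part completes the proof. ∎

## References

Cai, T. and W. Liu (2011). Adaptive thresholding for sparse covariance matrix estimation. *Journal of the American Statistical Association* 106, 672–684.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13, 691–696.

Duan, J., M. Pelger, and R. Xiong (2024). Target PCA: Transfer learning large dimensional panel data. *Journal of Econometrics* 244.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B* 75, 603–680.

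Fan, J., D. Wang, K. Wang, and Z. Zhu (2019). Distributed estimation of principal eigenspaces. *Annals of Statistics* 47, 3009–3031.

Fan, Q., R. Wu, and Y. Yang (2025). Adaptive multi-task learning for multi-sector portfolio optimization. arXiv:2507.16433.

Feng, Q., M. Jiang, J. Hannig, and J. S. Marron (2018). Angle-based joint and individual variation explained. *Journal of Multivariate Analysis* 166, 241–265.

Gu, Y., Z. Lyu, and K. Wang (2026). Adaptive transfer learning for generalized latent factor models. arXiv:2612.16136.

Hu, J., T. Li, and X. Wang (2025). Aggregated projection method: A new approach for group factor model. *Journal of the American Statistical Association*.

Kumar, A., P. Rai, and H. Daumé III (2011). Co-regularized multi-view spectral clustering. *Advances in Neural Information Processing Systems* 24.

Liao, Y. (2016). A note on choosing the threshold for large covariance estimations in factor models. arXiv:1608.08318.

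Liu, D. and H. Weng (2026). Robust multi-task learning for principal component analysis. arXiv:2609.20733.

Ma, Z., C. Gao, R. Ma, and R. Duan (2026). Transfer learning for singular subspace estimation: Minimax optimality and principal-angle penalization. arXiv:2612.12296.

Merlevède, F., M. Peligrad, and E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields* 151, 435–474.

Rothman, A. J., E. Levina, and J. Zhu (2009). Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association* 104, 177–186.

Yamane, I., F. Yger, M. Berar, and M. Sugiyama (2016). Multitask principal component analysis. *Asian Conference on Machine Learning*.
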